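\documentclass[prx,aps,twocolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Classical statistical mechanical models for quantum memories\\ with near-Pauli circuit noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chubb and Flammia mapped quantum codes with correlated Pauli noise to classical spin models, and asked whether coherent errors and amplitude damping require a quantum model instead.
We show that classical models suffice in a neighbourhood of Pauli noise whose radius does not shrink with the system size.
We treat any LDPC stabiliser code with ideal measurements.
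We also treat repeated syndrome extraction, with non-Pauli noise on every gate, for LDPC codes whose small stabilisers are generated locally, such as surface and colour codes.
Each local noise channel must lie within a small constant diamond distance of some Pauli channel, which may have any strength.
For $M$ noise locations and any $\ell$ below the effective code distance, we construct a Hamiltonian with non-negative Boltzmann weights and range $O(\ell)$.
Its partition functions reproduce the entire measured memory channel up to diamond distance $O(M2^{-\ell})$.
If the effective distance grows faster than $\log M$, the threshold of optimal syndrome-based decoding is therefore exactly the phase boundary of a sign-free classical model of logarithmic range.
An example shows that some bound on the distance from Pauli noise is necessary.
\end{abstract}
\maketitle

The threshold of a quantum memory is defined by the best possible decoder, which is usually too expensive to run.
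The \emph{statistical mechanical mapping} of Dennis, Kitaev, Landahl and Preskill~\cite{DKLP} avoids running it, by identifying the threshold with a phase transition of a disordered classical magnet.
Chubb and Flammia~\cite{CF} gave this idea its general form.
For any stabiliser or subsystem code, and any Pauli noise with a locally factored distribution, they constructed a classical Hamiltonian satisfying
\begin{align}
Z_E=\Pr(\overline E).\label{eq:CF}
\end{align}
Here $Z_E$ is the partition function with quenched disorder $E$, and $\overline E$ is the class of errors logically equivalent to $E$.
Their construction also covers faulty measurement circuits.

Physical noise includes over-rotations, crosstalk and relaxation, none of which is a Pauli channel.
Different errors in one class then interfere.
For instance, two rotations $e^{i\theta X}$ flip a qubit with probability $\sin^22\theta$, which is twice what their Pauli twirls predict.
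However small such discrepancies are, they occur throughout a large circuit, and replacing each channel by a nearby Pauli channel gives an error bound that grows with the volume.
Chubb and Flammia asked for a mapping which handles such noise, and suggested that it might have to be quantum.

Several partial answers are known.
For the surface code with ideal measurements, coherent errors map to spin models with complex couplings~\cite{VBB,BB1,BB2}, and have been studied by replica field theory~\cite{YBV}.
Complex weights do not define a Gibbs distribution, and they rule out direct Monte Carlo sampling~\cite{BB2}.
For circuits, non-Pauli noise can be approximated by detector error models~\cite{Hines,TB}, but we know of no error bound for these which vanishes in large systems at fixed noise strength.
Recent rigorous work proves that sufficiently weak non-Pauli noise is correctable~\cite{KM,Han,TK}, including circuit noise in single-shot schemes~\cite{SS}.
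Those results bound the threshold from below, and do not give a model that locates it.

\subsection*{Summary of main results}

We extend Eq.~\eqref{eq:CF} to non-Pauli noise, with a model that remains classical and has non-negative weights.
The setting is a Clifford memory circuit whose outcomes are deterministic in the absence of noise, and which satisfies a locality condition (Definition~\ref{def:local}).
The condition holds for every low-density parity-check (LDPC) stabiliser code with ideal measurements.
It also holds for repeated syndrome extraction when small stabilisers are products of nearby checks.

We allow an arbitrary channel at each of the $M$ noise locations, provided that it is within diamond distance $\kappa$ of a Pauli channel.
The constant $\kappa$ depends only on the locality parameters.
The Pauli channel is unrestricted, so the noise can be below, at or above threshold.
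No stochastic component is required, so weak unitary errors and weak amplitude damping are included.
The channels may be correlated through a classical field with any factored distribution.

Theorem~\ref{thm:main} gives a Hamiltonian of range $O(\ell)$, for any $\ell$ below the effective distance $d$ of the circuit.
Each coupling depends only on the noise nearby.
Equation~\eqref{eq:CF} holds up to a total error $O(M2^{-\ell})$, summed over all classes, and the same bound holds in diamond norm for the whole memory channel.
When $d$ grows faster than $\log M$, it follows that the optimal fault-tolerant threshold is exactly the phase boundary of this model (Corollary~\ref{cor:phase}).
To our knowledge, this is the first local, sign-free mapping with a vanishing error bound for coherent circuit noise.

The result has three limitations.
Our value of $\kappa$ is very small.
Subsystem codes and circuits with random outcomes, such as Floquet codes, are not covered.
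Finally, as in Ref.~\cite{CF}, recovery takes place after the syndromes are measured; we do not treat recovery from the unmeasured state~\cite{Kim}.

The proof draws on several known ideas.
We switch on the noise one location at a time, following the gate-by-gate method of Bravyi, Gosset and Liu~\cite{BGL}; related local updates appear in Refs.~\cite{SH,Negari}.
To make each step local, we compare two replicas and exchange them on a cluster.
This is a signed version of disagreement percolation~\cite{vdB}, and we turn it into a linear program in the manner of Moitra~\cite{Moitra}.
The main obstacle in circuits is that disjoint clusters of faults still interfere, because they can braid in spacetime.
Such linking signs are familiar from expansions of lattice gauge theory~\cite{FM}.
We handle them with a notion of linked cluster which is closed under unions.

Section~\ref{sec:prelims} defines the circuits and the noise, and Section~\ref{sec:mapping} constructs the model and proves the main theorem.
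In Section~\ref{sec:extraction} we verify the locality condition for syndrome extraction.
Section~\ref{sec:phase} relates the threshold to the phase boundary, and shows that strongly coherent noise must be excluded.
We conclude in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Memory circuits}

Fix a qubit stabiliser code with a chosen set of checks.
A \emph{memory circuit} is a Clifford unitary on the data and on ancillae, which fixes $|\psi\rangle|0\rangle$ for every code state $|\psi\rangle$.
Afterwards the ancillae are measured in the computational basis, and the checks are measured ideally.
The outcomes form the \emph{record}.

Noise acts at \emph{locations} $1,\dots,M$, numbered in time order.
Each is a set of qubits at a point between gates.
An ancilla is untouched after its last location, and we \emph{attach} its outcome to that location.
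It makes no difference whether it is measured there or at the end.

Let $V_j$ be the Pauli group modulo phase at location $j$, written additively, with fixed Hermitian representatives.
A \emph{fault} is an element $g\in V:=\bigoplus_jV_j$.
Inserting it in the circuit gives an isometry $K(g)$ from the code space to the data and ancillae, which equals a Pauli operator times $K(0)$.
Its record $m(g)$ is deterministic and linear in $g$.
We call $g$ \emph{undetectable} if $m(g)=0$, and \emph{trivial} if $K(g)\propto K(0)$.
Trivial faults form a subgroup $\mathcal G$, whose cosets $\overline g$ are the error classes.

Let $\langle K,K'\rangle$ be the trace of $K^\dagger K'$, normalised so that $\langle K(0),K(0)\rangle=1$.
Isometries from the same class are proportional, and those from different classes are orthogonal.
We write $\mathcal K_g$ for the channel $\rho\mapsto K(g)\rho K(g)^\dagger$.

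\begin{definition}[Local circuit]\label{def:local}
Let $z,c,d$ be positive integers.
A memory circuit is \emph{$(z,c,d)$-local} if each location has at most $z$ qubits, and the locations form a graph of degree at most $z$ with the following properties.
\begin{itemize}
\item[(L1)] The record is determined by a list of its parities, called \emph{detectors}. Each detector involves only the faults at a set of mutually adjacent locations.
\item[(L2)] Let $h$ be undetectable and supported in a connected set $C$ with $|C|<d$. Then for every $g$,
\begin{align}
K(g+h)=\omega(g,h)K(g).
\end{align}
The phase $\omega(g,h)$ depends on $g$ only through the faults $g_k$ with $\dist(k,C)\le c|C|$, and through the outcomes attached to those among these $k$ which precede all of $C$.
\end{itemize}
\end{definition}

We call $d$ the \emph{effective distance}.
By (L1), if an undetectable fault is supported in a set, then its restriction to any connected component of that set is undetectable.
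We also use the standard bound of $(3z)^s$ on the number of connected sets of size $s$ containing a given location.

\subsection{Near-Pauli noise}

\begin{definition}[Near-Pauli noise]\label{def:noise}
Let $\xi=(\xi_1,\dots,\xi_M)$ be a finite-valued random field with a factored distribution $\Pr(\xi)=\prod_a\phi_a(\xi)$, where $\phi_a\ge0$.
Given $\xi$, location $j$ suffers a channel $\mathcal N_j$ which depends only on $\xi_j$.
The noise is \emph{$\kappa$-near-Pauli} if each such channel satisfies $\|\mathcal N_j-\mathcal P_j\|_\diamond\le\kappa$ for some Pauli channel
\begin{align}
\mathcal P_j(\rho)=\sum_{x\in V_j}p_j(x)\,x\rho x.
\end{align}
\end{definition}

The factored Pauli noise of Ref.~\cite{CF} is the case in which $\xi_j\in V_j$ and $\mathcal N_j$ applies $\xi_j$.

Let $\mathcal E$ be the channel which runs the noisy circuit on a code state and then measures the record.
Its Choi state is supported on the span of the vectorised $K(g)$.
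We define $\Pr(\overline E)$ by measuring this state in the orthonormal basis labelled by the classes.
Operationally, it is the probability that the record is $m(E)$ and that undoing $E$ restores a maximally entangled input.
For Pauli noise it is the usual class probability.

It helps to give each channel a classical output $x\in V_j$, which we call its \emph{label}.
Let $\mathcal I_j^0$ be the instrument which applies $x$ with probability $p_j(x)$ and outputs $x$.
Appendix~\ref{app:instrument} shows that there is an instrument $\mathcal I_j$, equal to $\mathcal N_j$ when the label is discarded, whose \emph{deviation} $\mathcal I_j-\mathcal I_j^0$ satisfies
\begin{align}
\|\mathcal I_j-\mathcal I_j^0\|_\diamond\le\epsilon:=2\sqrt\kappa.\label{eq:eps}
\end{align}
We fix one such instrument for each $j$ and $\xi_j$.

\subsection{Inclusion--exclusion}

Signed weights do not obey a union bound.
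As in threshold proofs for coherent faults~\cite{AGP}, we use inclusion--exclusion instead.

\begin{lemma}[Union-closed families]\label{lem:mobius}
Let $\mathcal L$ be a family of non-empty sets of locations which is closed under unions.
There are numbers $\mu(S)$ with $|\mu(S)|\le2^{|S|}$ such that, for every set $A$,
\begin{align}
\mathbf 1[A\text{ contains a member of }\mathcal L]=\sum_{S\in\mathcal L,\ S\subseteq A}\mu(S).
\end{align}
\end{lemma}
\begin{proof}
Call the left side $F(A)$, and put $\mu(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}F(A)$.
By M\"obius inversion it suffices to show that $\mu(S)=0$ for $S\notin\mathcal L$.
This is clear for $S=\emptyset$.
Otherwise, closure under unions gives an element of $S$ lying in no member of $\mathcal L$ contained in $S$.
Adding or removing this element does not change $F(A)$, so the terms cancel in pairs.
\end{proof}

\section{The statistical mechanical mapping}\label{sec:mapping}

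Fix an integer $1\le\ell<d$, and set
\begin{align}
R:=2(c+1)\ell,\quad\gamma:=(6z)^{c+1},\quad\delta:=3\gamma\sqrt\epsilon.
\end{align}
Let $\mathcal B_j$ be the set of locations $k\le j$ with $\dist(k,j)\le R$.

\subsection{Statistical mechanical model}

Our model generates a label and a Pauli fault at each location in turn.
A \emph{state before $j$} is a pair $y=(x_{<j},\overline g)$, consisting of the earlier labels and an error class.
Its \emph{view} $b_j(y)$ consists of
\begin{itemize}
\item the labels at the locations in $\mathcal B_j\setminus\{j\}$,
\item the outcomes in $m(g)$ attached to those locations,
\item the values in $m(g)$ of all detectors which involve a location in $\mathcal B_j$.
\end{itemize}

\begin{definition}[Stat mech Hamiltonian: \emph{near-Pauli noise}]\label{def:ham}
For each $j$, let $q_j(\,\cdot\,|b)$ be a probability distribution on $V_j\times V_j$, depending on a view $b$ and on the restriction of $\xi$ to $\mathcal B_j$.
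For a quenched disorder $E\in V$, the configurations are the triples $(\xi,x,g)$ with $x\in V$ and $g\in\overline E$.
Their energy is
\begin{align}
H_E={}&-\sum_a\log\phi_a(\xi)\notag\\
&-\sum_j\log q_j\bigl(x_j,g_j\,\big|\,b_j(x_{<j},\overline{g_{<j}})\bigr),
\end{align}
where $g_{<j}$ is $g$ with the faults at $j,\dots,M$ deleted.
The partition function is $Z_E:=\sum e^{-H_E}$.
\end{definition}

Energies are real or $+\infty$.
The $j$th interaction involves only degrees of freedom within distance $R+1$ of $j$.
Indeed, the detectors in the view are local by (L1).
The outcomes in the view are unaffected by the deleted faults, so they are bits of $m(E)$ and belong to the disorder.

As $g$ ranges over all of $V$, the weights form a probability distribution.
Hence $\sum_{\overline E}Z_E=1$.
We draw the disorder from this distribution, so that the class $\overline E$ has probability $Z_E$.

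\subsection{Linked clusters}

To choose the couplings $q_j$ we need to know when the interference near $j$ separates from that elsewhere.
Fix $\xi$ and $j$, and write $\mathcal B=\mathcal B_j$.

Two connected sets $C,C'$ are \emph{linked} if
\begin{align}
\dist(C,C')\le c\min(|C|,|C'|).
\end{align}
A \emph{linked cluster} is a set $S\subseteq\mathcal B$ containing $j$, whose components form a connected graph under this relation.

Enlarging components preserves links, so a union of linked clusters is a linked cluster.
Thus every $A\subseteq\mathcal B$ containing $j$ contains a largest linked cluster $\Gamma(A)$.
It is a union of components of $A$, and none of these is linked to a component of $A$ outside $\Gamma(A)$.

A linked cluster of size $s$ lies in a connected set of size at most $(c+1)s$.
To see this, root a spanning tree of the links, and join each component $C$ to its parent by a path of length at most $c|C|$.
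The number of linked clusters of size $s$ is therefore at most
\begin{align}
\sum_{i\le(c+1)s}2^i(3z)^i\le2\gamma^s.\label{eq:count}
\end{align}

Let $P_j$ be the joint distribution of the labels and the class when only $\mathcal I_1,\dots,\mathcal I_j$ act.
For $B\subseteq\mathcal B$, define a signed distribution $\nu_B$ in the same way, but use the deviation at each location of $B$, and $\mathcal I_k^0$ at each $k\in\mathcal B\setminus B$.
Then $P_j=\sum_B\nu_B$.
For $B'\subseteq S\subseteq\mathcal B$ we have
\begin{align}
\Bigl\|\sum_{B:\,B\cap S=B'}\nu_B\Bigr\|_1\le\epsilon^{|B'|},\label{eq:norm}
\end{align}
because the sum restores the true instruments outside $S$, and instruments have diamond norm one.

For a state $y=(x_{<j},\overline g)$ and a pair $\tau=(x_j,f)\in V_j\times V_j$, write $y\oplus\tau:=(x_{\le j},\overline{g+f})$.

\begin{lemma}[Factorisation]\label{lem:factor}
Let $j\in A\subseteq\mathcal B$, and suppose that $\Gamma=\Gamma(A)$ has at most $\ell$ elements.
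There are real functions $\alpha,\beta$ such that, for all $B\subseteq A$ and all $y,\tau$,
\begin{align}
\nu_B(y\oplus\tau)=\alpha_{A,B\cap\Gamma}\bigl(\tau,b_j(y)\bigr)\,\beta_{A,B\setminus\Gamma}(y).
\end{align}
The function $\alpha$ depends on the noise only through the instruments in $\Gamma$.
\end{lemma}
\begin{proof}
Write the branch with label $x$ of the map at location $k$ as $\rho\mapsto\sum\chi_k(x;g_k,g_k')\,g_k\rho g_k'$.
Then
\begin{align}
\nu_B(x,\overline F)=\sum_{g,g'\in\overline F}\langle K(g'),K(g)\rangle\prod_{k\le j}\chi_k(x_k;g_k,g_k'),\label{eq:expand}
\end{align}
where $g,g'$ vanish after $j$.
Put $W:=A\cup(\{1,\dots,j\}\setminus\mathcal B)$, and set $x_k=0$ for $k>j$.
Only faults which agree with $x$ outside $W$ contribute.

\emph{Geometry.}
Let $N$ be the set of locations within distance $c|C|$ of some component $C$ of $\Gamma$.
Suppose that a component $C'$ of $A\setminus\Gamma$ comes within distance $c|C|$ of $C$.
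The two are not linked, so
\begin{align}
|C'|<|C|\quad\text{and}\quad\dist(C,C')>c|C'|.\label{eq:small}
\end{align}
Hence every component of $A$ which meets $N$ has size at most $\ell$.
We call these components \emph{near}.
The set $\Gamma$ lies within distance $(c+1)\ell-1$ of $j$, so $N$, the near components and their neighbours all lie within distance $R$.
The near components are therefore exactly the components of $W$ which meet $N$.

\emph{A reference fault.}
Let $\mathcal F$ be the set of faults in the class of $y$ which agree with $x$ outside $W$.
Since $j\in W$, it does not depend on $\tau$, and the sum for $\nu_B(y\oplus\tau)$ runs over $g,g'\in\mathcal F+f$.
If $\mathcal F$ is empty, take $\beta=0$.
Otherwise pick $r\in\mathcal F$.

On a near component, we may replace $r$ by any assignment giving the same detector values.
The change is undetectable, and so it is trivial by (L2).
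By (L1), the allowed assignments are determined by the detectors involving the component and by the labels of its neighbours.
We choose the lexicographically first assignment on each near component.
The restriction of $r$ to $N$ is then a function of $A$ and $b_j(y)$.

By (L1) and (L2), a trivial fault supported in $W$ restricts to a trivial fault on $\Gamma$.
Each element of $\mathcal F$ is thus uniquely $r+h+\tilde h$, with $h$ and $\tilde h$ trivial and supported in $\Gamma$ and $W\setminus\Gamma$ respectively.

\emph{Phases.}
Let $C$ be a component of $\Gamma$, and $C'$ a component of $W\setminus\Gamma$.
The restrictions $h_C$ and $\tilde h_{C'}$ are undetectable.
We claim that for every $g$,
\begin{align}
\omega(g+\tilde h_{C'},h_C)=\omega(g,h_C).\label{eq:nolink}
\end{align}
If $\dist(C,C')>c|C|$, this follows from (L2), since $\tilde h_{C'}$ changes no outcome.
Otherwise Eq.~\eqref{eq:small} holds, and (L2) applied to $C'$ gives $\omega(g+h_C,\tilde h_{C'})=\omega(g,\tilde h_{C'})$.
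Computing $K(g+h_C+\tilde h_{C'})$ in both orders gives
\begin{multline}
\omega(g+\tilde h_{C'},h_C)\,\omega(g,\tilde h_{C'})\\
=\omega(g+h_C,\tilde h_{C'})\,\omega(g,h_C),
\end{multline}
and the claim follows.

Let $\hat f$ be the Pauli operator obtained by moving $f$ to the end of the circuit.
If $g$ vanishes after $j$, then $K(g+f)$ equals $\hat fK(g)$ up to a phase fixed by $g_j$ and $f$.
Adding the components of $h$ one at a time, and then $f$, we find
\begin{align}
K(r+h+\tilde h+f)=\theta(h,f)\,\hat fK(r+\tilde h).
\end{align}
By Eq.~\eqref{eq:nolink}, the phase $\theta$ is independent of $\tilde h$.
By (L2), it depends on $r$ only through its restriction to $N$ and through outcomes attached to locations of $N$ before $j$.
All of these are fixed by the view.

The unitary $\hat f$ cancels in the inner product, so Eq.~\eqref{eq:expand} is the product of
\begin{align}
\alpha&=\sum_{h,h'}\theta(h,f)\,\theta(h',f)^*\prod_{k\in\Gamma}\chi_k,\\
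\beta&=\sum_{\tilde h,\tilde h'}\langle K(r+\tilde h'),K(r+\tilde h)\rangle\prod_{k\le j,\ k\notin\Gamma}\chi_k.
\end{align}
Here $\chi_k$ is evaluated at $g=r+h+\tilde h+f$ and $g'=r+h'+\tilde h'+f$.
Both factors have the stated dependence, and both are real because each $\chi_k$ is Hermitian.
For views which only arise with $\mathcal F$ empty, take $\alpha=0$.
\end{proof}

\subsection{Nishimori condition}

The factors $\beta$ depend on the whole circuit.
We treat them as unknowns, and look for values which make the contribution of large clusters as small as possible.
Let $\mathcal L_j$ be the family of linked clusters with more than $\ell$ elements.

\begin{definition}[Nishimori condition: \emph{near-Pauli noise}]\label{def:nish}
Let $\kappa>0$.
A \emph{local solution} for a view $b$ is a family of real vectors $u_B(\tau)$, indexed by $B\subseteq\mathcal B$, such that:
\begin{itemize}
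\item[(i)] $\bar u:=\sum_Bu_B$ is a probability vector;
\item[(ii)] for every $A$ as in Lemma~\ref{lem:factor} there are real numbers $v_{A,\cdot}$ such that, for all $B\subseteq A$ and all $\tau$,
\begin{align}
u_B(\tau)=\alpha_{A,B\cap\Gamma(A)}(\tau,b)\,v_{A,B\setminus\Gamma(A)}.
\end{align}
\end{itemize}
With $u_{S,B'}:=\sum_{B:\,B\cap S=B'}u_B$, its cost is
\begin{align}
\cost(u):=\sum_{S\in\mathcal L_j}\sum_{B'\subseteq S}\frac{\sqrt{2^{|S|}\epsilon^{|S|-1}}}{\epsilon^{|B'|}}\,\|u_{S,B'}\|_1.
\end{align}
The couplings satisfy the \emph{Nishimori condition} if $q_j(\,\cdot\,|b)=\bar u$ for a local solution $u$ of least cost, whenever a local solution exists.
For $\kappa=0$ we instead require $q_j(x,f|b)=p_j(x)\mathbf 1[f=x]$.
\end{definition}

This is a linear program with a non-negative objective, so the minimum is attained whenever it is feasible.
It has size $\exp O(|\mathcal B_j|)$, and involves only the noise in $\mathcal B_j$.
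Couplings which satisfy both Definitions~\ref{def:ham} and~\ref{def:nish} therefore always exist.

\begin{theorem}[Fundamental theorem of stat mech mapping: \emph{near-Pauli noise}]\label{thm:main}
Consider a $(z,c,d)$-local memory circuit with $M$ locations and $\kappa$-near-Pauli noise.
Suppose that
\begin{align}
\delta=3\sqrt2\,(6z)^{c+1}\kappa^{1/4}\le\tfrac12.
\end{align}
Let $1\le\ell<d$, and let the couplings satisfy the Nishimori condition.
Then, with $\eta:=25\gamma\,4^zM\delta^\ell$,
\begin{subequations}
\begin{align}
\sum_{\overline E}\bigl|Z_E-\Pr(\overline E)\bigr|&\le\eta,\label{eq:main1}\\
\Bigl\|\mathcal E-\sum_{\overline E}Z_E\,\mathcal K_E\Bigr\|_\diamond&\le\eta.\label{eq:main2}
\end{align}
\end{subequations}
\end{theorem}

For $\kappa=0$ the weights are just the Pauli fault probabilities, so $\eta=0$ and we recover Eq.~\eqref{eq:CF}.
For $\kappa>0$ the proof uses three lemmas, in each of which $\xi$ is fixed and $\delta\le1/2$.

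\subsection{Proof of the fundamental theorem}

Define the probability distribution
\begin{align}
J(\tau,y):=P_j(y\oplus\tau)/|V_j|.
\end{align}
It is normalised because each value of $y\oplus\tau$ arises from exactly $|V_j|$ pairs.
The first lemma is the argument of Ref.~\cite{BGL}, applied to error classes.

\begin{lemma}[Exact update]\label{lem:update}
If $y$ is drawn from $P_{j-1}$ and $\tau$ from $J(\,\cdot\,|y)$, then $y\oplus\tau$ has distribution $P_j$.
Moreover, $P_{j-1}(y)\le4^zJ(y)$.
\end{lemma}
\begin{proof}
Move the Kraus operators of $\mathcal I_j$ to the end of the circuit.
They become linear combinations of the $\hat f$ with $f\in V_j$.
Hence, for any $g$, they commute with the projector onto the span of $\{K(g+f)\}_{f\in V_j}$.
Since $\mathcal I_j$ preserves the trace, the Choi state has the same weight on this span with or without it.
For $y=(x_{<j},\overline g)$ this says
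\begin{align}
|V_j|\,J(y)=\sum_{f\in V_j}P_{j-1}(x_{<j},\overline{g+f}).\label{eq:nosignal}
\end{align}
The inequality follows by keeping the term $f=0$.

The outcome $(x_{\le j},\overline g)$ is reached from the states $(x_{<j},\overline{g+f})$.
For each $f$, the transition probability is $P_j(x_{\le j},\overline g)$ divided by the right side of Eq.~\eqref{eq:nosignal}.
Summing over $f$ with weights $P_{j-1}$ gives $P_j(x_{\le j},\overline g)$.
\end{proof}

This update is exact for any noise, but it depends on the entire state $y$.
The next lemma shows that the local couplings approximate it.

\begin{lemma}[Local update]\label{lem:localupdate}
Under the Nishimori condition,
\begin{align}
\sum_yJ(y)\,\bigl\|J(\,\cdot\,|y)-q_j(\,\cdot\,|b_j(y))\bigr\|_1\le24\gamma\delta^\ell.
\end{align}
\end{lemma}
\begin{proof}
We first show that any two local solutions $u,u'$ for the same view satisfy
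\begin{align}
\|\bar u-\bar u'\|_1\le2\cost(u)\cost(u').\label{eq:rigid}
\end{align}
By (i), the difference $\bar u(\tau)-\bar u'(\tau)$ equals
\begin{align}
\sum_{\tau'}\sum_{B_1,B_2}\bigl[u_{B_1}(\tau)u'_{B_2}(\tau')-u_{B_1}(\tau')u'_{B_2}(\tau)\bigr].\label{eq:replica}
\end{align}
Group the pairs $(B_1,B_2)$ according to $A=B_1\cup B_2\cup\{j\}$.

Suppose that $\Gamma=\Gamma(A)$ has at most $\ell$ elements.
The parts of $(B_1,B_2)$ inside and outside $\Gamma$ vary independently within the group.
By (ii), the sum of $u_{B_1}(\tau)u'_{B_2}(\tau')$ over the group is a number independent of $\tau,\tau'$, multiplied by
\begin{align}
\sum_{\substack{B_1',B_2'\subseteq\Gamma\\B_1'\cup B_2'\cup\{j\}=\Gamma}}\alpha_{A,B_1'}(\tau,b)\,\alpha_{A,B_2'}(\tau',b).
\end{align}
Exchanging $B_1'$ and $B_2'$ shows that this is symmetric in $\tau$ and $\tau'$.
The group therefore contributes nothing to Eq.~\eqref{eq:replica}.

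The remaining pairs are those for which $A$ contains a member of $\mathcal L_j$.
This family is closed under unions, so Lemma~\ref{lem:mobius} applies.
For each $S\in\mathcal L_j$, we sum over the parts of $B_1,B_2$ outside $S$ before taking absolute values.
This gives
\begin{align}
\|\bar u-\bar u'\|_1\le2\sum_{S\in\mathcal L_j}2^{|S|}\sum_{B_1',B_2'}\|u_{S,B_1'}\|_1\|u'_{S,B_2'}\|_1,
\end{align}
where $B_1'\cup B_2'\cup\{j\}=S$.
Since $|B_1'|+|B_2'|\ge|S|-1$ and $\epsilon\le1$, each term is at most the corresponding term of $\cost(u)\cost(u')$.
This proves Eq.~\eqref{eq:rigid}.

Now let $J(y)>0$.
By Lemma~\ref{lem:factor},
\begin{align}
u^y_B(\tau):=\frac{\nu_B(y\oplus\tau)}{|V_j|\,J(y)}
\end{align}
is a local solution for $b_j(y)$, and $\bar u^y=J(\,\cdot\,|y)$.
The solution which defines $q_j$ costs no more than $u^y$.
Hence
\begin{align}
\|J(\,\cdot\,|y)-q_j\|_1&\le\min\{2,\,2\cost(u^y)^2\}\notag\\
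&\le2\cost(u^y).
\end{align}
Equation~\eqref{eq:norm} gives $\sum_yJ(y)\|u^y_{S,B'}\|_1\le\epsilon^{|B'|}$.
Together with Eq.~\eqref{eq:count}, this yields
\begin{align}
\sum_yJ(y)\cost(u^y)&\le\sum_{s>\ell}2\gamma^s\,2^{3s/2}\epsilon^{(s-1)/2}\notag\\
&\le6\gamma\sum_{s>\ell}\delta^{s-1}\le12\gamma\delta^\ell,
\end{align}
which completes the proof.
\end{proof}

The last lemma shows that the class probabilities nearly determine the channel.
Suppression of logical coherence has been studied in Refs.~\cite{Beale,IP,BB2}, and related cluster resummations are used in Ref.~\cite{Han}.

\begin{lemma}[Logical coherence]\label{lem:coherence}
We have
\begin{align}
\Bigl\|\mathcal E-\sum_{\overline E}\Pr(\overline E)\,\mathcal K_E\Bigr\|_\diamond\le8M\delta^d.
\end{align}
\end{lemma}
\begin{proof}
The channel $\mathcal E$ is a linear combination of maps $\rho\mapsto K(g)\rho K(g')^\dagger$ with $m(g)=m(g')$.
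For each such pair, $K(g')\propto K(g)L$ for a logical Pauli $L$.
Let $\mathcal T$ be the twirl which applies one uniformly random logical Pauli both before and after a map.
It keeps the terms with $\overline g=\overline{g'}$ and removes the others.
Thus $\mathcal T(\mathcal E)=\sum_{\overline E}\Pr(\overline E)\mathcal K_E$.
It does not increase the diamond norm.

Expand $\mathcal E=\sum_A\mathcal E_A$, where $\mathcal E_A$ has deviations at the locations in $A$ and Pauli channels elsewhere.
In each term of $\mathcal E_A$, the fault $g+g'$ is undetectable and supported in $A$.
If every component of $A$ has size below $d$, this fault is trivial, and $\mathcal T(\mathcal E_A)=\mathcal E_A$.

Apply Lemma~\ref{lem:mobius} to the family of non-empty sets whose components all have size at least $d$.
Since $\|\sum_{A\supseteq S}\mathcal E_A\|_\diamond\le\epsilon^{|S|}$, the sum of the remaining $\mathcal E_A$ has norm at most $\sum_S(2\epsilon)^{|S|}\le e^\zeta-1$, where
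\begin{align}
\zeta:=\sum_{\substack{C\text{ connected}\\|C|\ge d}}(2\epsilon)^{|C|}\le M\sum_{s\ge d}(6z\epsilon)^s\le2M\delta^d.
\end{align}
Therefore $\|\mathcal E-\mathcal T(\mathcal E)\|_\diamond\le\min\{2,2(e^\zeta-1)\}\le4\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\xi$, and let $Q_j$ be the distribution of $(x_{\le j},\overline{g_{\le j}})$ in the model.
It is obtained from $Q_{j-1}$ by the update $q_j$, and $Q_0=P_0$.
Stochastic updates do not increase the $1$-norm, so Lemmas~\ref{lem:update} and~\ref{lem:localupdate} give
\begin{align}
\|Q_j-P_j\|_1\le\|Q_{j-1}-P_{j-1}\|_1+24\gamma\,4^z\delta^\ell.
\end{align}
Now sum over $j$, discard the labels, and average over $\xi$.
This bounds the left side of Eq.~\eqref{eq:main1} by $24\gamma\,4^zM\delta^\ell$.
Adding the bound of Lemma~\ref{lem:coherence}, also averaged over $\xi$, gives Eq.~\eqref{eq:main2}.
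\end{proof}

\section{Example: Repeated syndrome extraction}\label{sec:extraction}

Take an LDPC stabiliser code and rounds $t=0,\dots,T$.
Round $0$ consists only of noise on the data.
Each later round is a bounded-depth Clifford circuit with one fresh ancilla per check.
It maps $|\varphi\rangle|0\rangle$ to $|\varphi\rangle|s\rangle$ whenever $|\varphi\rangle$ has syndrome $s$.
Gates and locations have bounded size.
In each round, every qubit lies in a bounded number of locations, including a single-qubit location at the end.
Some locations may be noiseless.

Identify the ancillae of the same check in different rounds, and regard them as belonging to that check.
Join two qubits if they share a gate, a location or a check, and assume that this graph has bounded degree.

We call the code \emph{locally generated up to scale $L$} if the following holds.
Every Pauli with trivial syndrome, supported in a connected set of $r<L$ qubits, is proportional to a product of checks within distance $O(r)$ of that set.
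This is a stabiliser form of the local topological order condition of Ref.~\cite{BHM}.
Surface and colour codes with geometrically local circuits satisfy it with $L$ proportional to their linear size, since a short undetectable string bounds a small patch.

\begin{lemma}[Locality of syndrome extraction]\label{lem:extraction}
If the code is locally generated up to scale $L$, the circuit is $(z,c,d)$-local with $z,c=O(1)$ and $d=\Omega(L)$, uniformly in $T$.
If $T=0$, this holds for every LDPC code, with $L$ its distance.
\end{lemma}
\begin{proof}
Join two locations if their rounds differ by at most one and their qubits are within a sufficiently large constant distance.
Move the faults of round $t$ to the end of that round.
Each spreads by a bounded distance.
Their product has the form $\lambda_tD_t\otimes X^{a_t}Z^{a_t'}$, with a phase $\lambda_t$ and a data Pauli $D_t$.

Let $s_t$ be the syndrome entering round $t$, and let $\partial D_t$ be the syndrome of $D_t$.
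Then $s_0=0$ and $s_{t+1}=s_t+\partial D_t$.
The outcomes are $m_t=s_t+a_t$, where $a_0=a_0'=a_{T+1}=0$.
We have
\begin{align}
K(g)=\Bigl[\prod_t\lambda_t(-1)^{a_t'\cdot s_t}\Bigr]D_T\cdots D_0\otimes|m_1\cdots m_T\rangle.\label{eq:K}
\end{align}
The bits of $m_{t+1}+m_t=\partial D_t+a_t+a_{t+1}$ are detectors satisfying (L1).

For (L2), let $h$ be undetectable and supported in a connected set $C$, which spans rounds $t_0,\dots,t_1$.
Note that $t_1-t_0<|C|$.
We compare Eq.~\eqref{eq:K} for $g$ and $g+h$.
Separating the Paulis of $h$ from those of $g$ within each round gives phases which depend only on faults adjacent to $C$.
The outcomes are unchanged, so $s_t$ changes by $a_t(h)$.
The change in $a_t'\cdot s_t$ thus involves only nearby faults and nearby bits of $s_t$.

Next, move the data Paulis of $h$ back to the start of round $t_0$.
The resulting signs depend on faults within distance $O(|C|)$.
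The product of these Paulis has trivial syndrome, and lies in a connected set of $O(|C|)$ qubits.
If $|C|$ is below a suitable constant multiple of $L$, it is proportional to a product of checks within distance $O(|C|)$.
It therefore acts as a fixed phase, times signs given by nearby bits of $s_{t_0}$.

It remains to express the syndrome bits in terms of the allowed data.
For $t_0\le t\le t_1$,
\begin{align}
s_t=m_{t_0-1}+a_{t_0-1}+\sum_{t'=t_0-1}^{t-1}\partial D_{t'},
\end{align}
where terms with index $-1$ are zero.
Each required bit is thus fixed by an outcome preceding $C$ and by faults, all within distance $O(|C|)$.
This proves (L2).

If $T=0$, the product of the Paulis of $h$ acts directly on a code state.
When its weight is below the code distance it acts as a fixed phase, so local generation is not needed.
\end{proof}

For these circuits the group $\mathcal G$ has local generators.
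Some move a fault to the end of its round, and some move a data Pauli forward by one round while flipping the affected ancillae.
The others are $Z$ on an ancilla before measurement, and the checks at the end of round $T$.
They generate $\mathcal G$ because they reduce any fault to ancilla flips and a final data Pauli.
Assigning an Ising spin to each generator parameterises $g\in\overline E$ with constant multiplicity, as in Ref.~\cite{CF}.
The Hamiltonian then becomes a spin model with interactions of range $O(\ell)$, together with the given factors $\phi_a$.

\section{Error correction as a classical phase}\label{sec:phase}

\subsection{The threshold as a phase transition}

Let $F_{\rm opt}$ be the largest entanglement fidelity achieved by any recovery channel applied after $\mathcal E$.
The recovery need not be a Pauli correction.
Let $\overline{L_0}=\mathcal G,\overline{L_1},\dots,\overline{L_{n_L-1}}$ be the undetectable classes.
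We consider the free energy costs
\begin{align}
\Delta_i(E):=\log\frac{Z_E}{Z_{E+L_i}},\quad\Delta(E):=\log\frac{Z_E}{\sum_{i\ne0}Z_{E+L_i}}.
\end{align}
As in Refs.~\cite{DKLP,CF}, the ordered and disordered phases are defined by the divergence and vanishing of these costs.

\begin{corollary}[Threshold and phase boundary]\label{cor:phase}
Consider a family satisfying the hypotheses of Theorem~\ref{thm:main}, with $z,c$ fixed, $M\to\infty$, and $\ell=\lceil2\log_2M\rceil<d$.
\begin{itemize}
\item[(a)] Undoing the class of least free energy among those consistent with the record achieves fidelity $F_{\rm opt}-O(1/M)$.
\item[(b)] $F_{\rm opt}\to1$ if and only if $\Delta(E)\to\infty$ in probability.
\item[(c)] If $n_L$ is fixed, then $F_{\rm opt}\to1/n_L$ if and only if every $\Delta_i(E)\to0$ in probability.
\end{itemize}
\end{corollary}
\begin{proof}
Here $\eta=O(1/M)$.
By Eq.~\eqref{eq:main2}, replacing $\mathcal E$ by $\sum Z_E\mathcal K_E$ changes the fidelity of any recovery by at most $\eta$.

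Fix a record.
The isometries of its classes differ by distinct logical Paulis.
The fidelities of a given recovery on these classes are therefore distinct diagonal entries of one process matrix, and sum to at most one.
The optimum for the mixture is thus
\begin{align}
P_*=\sum_m\ \max_{E:\,m(E)=m}Z_E,
\end{align}
and it is attained by the decoder in (a).
This proves (a), and shows that $F_{\rm opt}-P_*\to0$.

Let $\pi_i(E):=Z_{E+L_i}/\sum_{i'}Z_{E+L_{i'}}$, and let $\mathbb E$ denote the disorder average.
Then $P_*=\mathbb E\max_i\pi_i$ and $\mathbb E\pi_0=\mathbb E\sum_i\pi_i^2$, so that $P_*^2\le\mathbb E\pi_0\le P_*$.
Since $\pi_0=1/(1+e^{-\Delta})$, part (b) follows.

For (c), note that $\max_i\pi_i\ge1/n_L$ always.
Hence $P_*\to1/n_L$ exactly when every $\pi_i\to1/n_L$ in probability.
This is equivalent to the vanishing of every $\Delta_i=\log(\pi_0/\pi_i)$.
\end{proof}

For example, consider the surface code run for polynomially many rounds, with depolarising noise of rate $p$ on every gate.
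Add over-rotations, crosstalk and amplitude damping of sufficiently small fixed strength.
Corollary~\ref{cor:phase} applies at every $p$, so any shift of the threshold caused by the added noise is reproduced exactly by the classical model.

\subsection{Strongly coherent noise}

The assumption on $\kappa$ cannot be dropped, and the allowed value must decrease with $z$.
Take a triangular colour code on the square-octagon lattice.
Applying $\mathrm{diag}(1,i)$ to every qubit implements a logical phase gate or its inverse~\cite{BMD}.
Replace each qubit by the repetition code spanned by $|0\rangle^{\otimes w}$ and $|1\rangle^{\otimes w}$.
With $T=0$ and one location per qubit, this gives a local circuit with $z=O(w)$, $c=1$ and unbounded $d$.

Now let each qubit suffer the unitary $\mathrm{diag}(1,e^{i\pi/2w})$, which is within diamond distance $\pi/2w$ of the identity.
The channel $\mathcal E$ is then the logical phase gate or its inverse.
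Its Choi state is pure, and has squared overlap at most $1/2$ with that of any logical Pauli.
So $\mathcal E$ has diamond distance at least one from every mixture of the $\mathcal K_E$.
No model with non-negative weights, local or otherwise, can satisfy Eq.~\eqref{eq:main2} with $\eta<1$.
The largest admissible $\kappa$ is therefore $O(1/z)$, and for fixed $c$ an inverse polynomial dependence on $z$ is unavoidable.

\section{Conclusions}\label{sec:conclusions}

For local memory circuits, we have shown that noise within a small constant distance of Pauli noise is described by a classical, sign-free model.
Interference between faults appears as correlations between Pauli errors, and truncating these at range $O(\ell)$ costs an error exponentially small in $\ell$.
In this regime the question of Chubb and Flammia has a classical answer, even for fault-tolerant thresholds.

Our constant is far below experimental noise strengths, and it would be useful to know how far the classical description really extends.
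Numerical evidence for a diverging Markov length under strong coherent noise~\cite{Negari} suggests one way in which it may end.
Our couplings are also costly: in $D$ spacetime dimensions, the linear programs used in Corollary~\ref{cor:phase} have size $\exp O(\log^DM)$.
Finally, the proof uses deterministic outcomes and an abelian group of faults.
Subsystem codes, Floquet codes and non-abelian commuting projector codes remain open.

\appendix

\section{Instruments from channels}\label{app:instrument}

We prove Eq.~\eqref{eq:eps}.
Kretschmann, Schlingemann and Werner~\cite{KSW} showed that any two channels $\mathcal N,\mathcal P$ have Stinespring isometries $U,U_0$, with a common environment, such that
\begin{align}
\|U-U_0\|^2\le\|\mathcal N-\mathcal P\|_\diamond.
\end{align}
Distinct Paulis are linearly independent.
By uniqueness of the minimal dilation, any dilation of a Pauli channel therefore has the form
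\begin{align}
U_0=\sum_{x:\,p(x)>0}\sqrt{p(x)}\;x\otimes|v_x\rangle
\end{align}
with orthonormal vectors $|v_x\rangle$.

Measure the environment with the projectors $|v_x\rangle\langle v_x|$, adding the projector onto their orthogonal complement to one of them.
Keep the outcome and discard the environment.
This turns $U_0$ into $\mathcal I^0$, and turns $U$ into an instrument $\mathcal I$ for $\mathcal N$.
The two isometric channels are within diamond distance $2\|U-U_0\|\le2\sqrt\kappa$, and the measurement cannot increase this distance.

\end{document}
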